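# Fair Notifications under Arbitrary Spikes: The Exact Cost in Overload

Claude

*Autonomous unpublished manuscript*

## Abstract

Notification platforms share each user's attention among competing notification types. A fair division can be computed in hindsight from a convex program. However, notifications must be handled as they are generated, and a user's activity can spike without warning. A natural response is to treat the limit of $s$ notifications per time window as soft. In this work, we determine exactly how soft it has to be.

We consider a long sequence of windows with adversarial notifications and additive valuations in $[0,1]$. We give an online pacing algorithm that needs neither prices nor a distribution. Up to errors sublinear in the number of windows, it gives every notification type and the platform their total utility under the window-by-window hindsight equilibria. Up to such errors, each user receives at most her hindsight number of notifications, and those that come after her $k$-th of a window amount to at most a fraction $e^{-k/s}$ of that number. If each window is decided in $K$ batches, the fraction is $(1-k/(Ks))^K$ for $k\le Ks$, and zero beyond. We prove that these fractions are optimal for every $k$, and that batching is a worst-case optimal use of delivery delay.

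Finally, suppose that users are independent, have a common capacity, and have each been observed in two independent earlier windows with the same distribution. We show that the guarantees then hold within a single window, in expectation and aggregated over users.

## 1 Introduction

A mobile app sends many types of notification, each managed by a team with its own goals. All of them draw on the same user, who tolerates only a few notifications in a given period. Kroer et al. (2023) model this as a market. Notification types bid with faux currency, the platform subsidizes their bids, and each user supplies $s$ sending opportunities per window. In their Instagram study, this is five every three days. Their *notifications first-price pacing equilibrium* (nFPPE) is Pareto optimal and proportional, and it can be computed once the window is over.

Reaching this outcome online is harder. Their online guarantee assumes i.i.d. arrivals and that the correct price of every user is given. Yet a user who was quiet last week may trigger hundreds of notifications today. They handle such spikes with a heuristic that lets the capacity be exceeded and then raises the price. On a rising sequence of bids above the initial price, this heuristic sends everything. They leave open how to learn prices and handle spikes with a guarantee, and what can be gained from batching or from choosing delivery times.

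In this work, we answer these questions for adversarial input over repeated windows. Some overload is unavoidable: with immediate decisions, no fixed hard cap allows any positive fraction of the hindsight utility. We therefore measure the whole *overload profile*. For each $k$, this is the number of notifications that reach a user after her $k$-th of a window, relative to the total she would receive in hindsight. We show the following.

1. **One algorithm is optimal at every level.** As the number of windows $D$ grows, it gives every type and the platform their cumulative nFPPE utility. Every user has profile at most $e^{-k/s}$, or $((1-k/(Ks))^+)^K$ with $K$ batches per window (Theorem 1). No algorithm improves any single entry of the profile. We also characterize the attainable profiles when only a fraction $c$ of the utility is required (Theorem 2).
2. **Delay has an exact value.** Suppose notifications can be held, within their window and without losing value, for a fraction $\delta$ of its length. In the worst case, this is equivalent to $\lceil 1/\delta\rceil$ batches (Corollary 1).
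3. **Many users can replace many windows.** For independent users with a common capacity, two independent past windows with the same distribution suffice. The guarantees then hold in one window, in expectation and summed over users (Theorem 4).

The table gives some values of the optimal profile. In every row, a user's total volume is asymptotically at most her hindsight volume. The overload comes from moving her allowance between windows.

| Decisions per window | Past $s$ | Past $2s$ | Past $3s$ |
|---|---|---|---|
| Immediate | 36.8% | 13.5% | 5.0% |
| 6 batches | 33.5% | 8.8% | 1.6% |
| 3 batches | 29.6% | 3.7% | 0 |
| 2 batches | 25% | 0 | 0 |

These results use sending probabilities, which can be rounded without loss in expectation if the input does not react to the rounding. For deterministic immediate decisions, the exact profile is $(s/(s+1))^k$ (Theorem 3). For a fixed market, the error in Theorem 1 is $O(\sqrt D\log\log D)$ after every window, and such a guarantee requires $\Omega(\sqrt D)$ when $K\ge2$ (Proposition 2). The upper bound also extends to general packing constraints and sliding windows (Theorem 5).

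### 1.1 Related Work

Gao et al. (2021) introduce the PACE algorithm that Kroer et al. (2023) extend. Yang et al. (2026) obtain near-optimal regret for generalized-mean welfare with independent items and one sample per distribution. Banerjee et al. (2022) give logarithmic approximations to Nash welfare under adversarial input with predictions. In these models, each arriving item brings its own supply. Our difficulty is that a user's supply is shared by arrivals that may be arbitrarily correlated.

That difficulty is known from prophet inequalities. With a hard capacity, correlated values admit no constant ratio. Hill and Kertz (1983) show that the largest additive gap for $K$ values in $[0,1]$ is $(1-1/K)^K$, and our main lower bound adapts their extremal martingale. Immorlica et al. (2020) restrict the correlations. Ezra et al. (2018) allow overbooking, with independent or randomly ordered values, and count only the best selections.

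The exponential has a classical explanation when the distribution is known. Send each notification with the conditional probability that the hindsight solution sends it. The Garsia–Neveu argument (Garsia, 1973; Neveu, 1975) then shows that the load $N$ satisfies $\mathbb E(N-b)^+\le s\Pr(N>b)$, which gives exponential decay. Theorem 1 obtains this decay on every input sequence.

The closest technique is that of Feng and Niazadeh (2022). They prove the optimal ratio $1-(1-1/K)^K$ for $K$-stage matching and allocation with free disposal, using polynomial regularizers of decreasing degree. Our prices are mixtures of translates of their polynomials, and the one-step estimate in Lemma 1 is a form of their recursion. They optimize one objective over one horizon. We protect every agent and control every overload level of every user at once.

Load-dependent prices go back to Awerbuch et al. (1993) and Mehta et al. (2007). They were developed for a given convex production cost by Blum et al. (2011) and Huang and Kim (2015), and for concave returns by Devanur and Jain (2012). Our weights follow the ideas of approachability (Blackwell, 1956) and of mixed packing and covering (Young, 2001). Neely (2010) competes with a lookahead benchmark under time-average constraints, which corresponds to our level $k=0$. Banerjee et al. (2026) show that water-filling is minimax optimal for many equity objectives at once, in a single-horizon fractional assignment model. To our knowledge, the exact trade-off between hindsight utility and the overload profile is new.

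### 1.2 System Overview

The system runs one auction per batch and has three components.

**Pacing.** Each type, and the platform, bids its valuation times a multiplier. The multiplier rises when the agent has fallen behind its hindsight utility.

**Prices.** Each user has one price component for every overload level. A component increases with her load in the current window. Its weight rises when she has been overloaded too much at that level in the past.

**Hindsight update.** After each window, the system computes that window's nFPPE and refreshes all weights. Budgets enter only through this step.

## 2 Model and Notations

The *agents* are the notification types $1,\dots,n$ and the platform, indexed by $0$. Agent $i$ has budget $B_i>0$. User $j\in[m]$ has capacity $s_j>0$ per window. We write $z^+=\max(z,0)$.

There are $D$ windows. A window is a finite sequence of at most $K$ batches, and a batch is a finite, possibly empty, set of notifications. We write $K=\infty$ when there is no bound on the number of batches. This includes handling notifications one at a time. Notification $t$ is addressed to user $j(t)$ and has valuation $v_i^t\in[0,1]$ for agent $i$. In the model of Kroer et al., only its own type and the platform value it.

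On seeing a batch, the algorithm irrevocably chooses a sending probability $x^t\in[0,1]$ for each of its notifications. It does not know whether more batches will follow. For an allocation $x$ on a batch or a window, the utilities and loads are
$$u_i(x)=\sum_t v_i^tx^t,\qquad N_j(x)=\sum_{t:\,j(t)=j}x^t .$$

At the end of window $d$, the algorithm learns a *benchmark* allocation $y^d$ with $N_j(y^d)\le s_j$ for all $j$. Our default is the nFPPE of that window, which the algorithm can compute itself:
$$\max_{y}\ \sum_{i=0}^n B_i\log u_i(y)\quad\text{s.t.}\quad N_j(y)\le s_j\ \ \forall j,\qquad y^t\in[0,1]\ \ \forall t. \tag{1}$$
Agents who value nothing in the window are omitted from (1). We assume that convex programs are solved exactly, with ties broken by a fixed measurable rule.

Let $\bar u_i>0$ be a known upper bound on $u_i(y^d)$. The choice $\bar u_i=\sum_js_j$ is always valid. With $x^d$ the algorithm's allocation in window $d$, define
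$$U_i=\sum_d u_i(x^d),\quad U_i^*=\sum_d u_i(y^d),\quad Y_j=\sum_d N_j(y^d),\quad V_j(k)=\sum_d\big(N_j(x^d)-k\big)^+$$
for integers $k\ge0$, where the sums run over completed windows. Thus $V_j(0)$ is the user's total volume, and $V_j(k)$ is her *overload at level $k$*.

**Rounding.** We use systematic sampling (Madow, 1949). For each user and window, start a counter at a uniform $\omega\in[0,1)$. Add each $x^t$ to it, and send $t$ if the integer part increases. Then $t$ is sent with probability $x^t$. The number sent is $\lfloor\omega+N_j\rfloor$, which has mean $N_j$ and is supported on two consecutive integers. Since $(\cdot-k)^+$ is affine between consecutive integers, every $U_i$ and $V_j(k)$ is preserved in expectation, provided the input does not depend on the offsets.

## 3 Online Algorithm for Hindsight Fairness

For real $z$ and integer $q\ge1$, let
$$\pi_q(z)=\big((1-z^+/q)^+\big)^q,\qquad \pi_\infty(z)=e^{-z^+}.$$
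Let $\pi_0(z)$ be $1$ for $z<0$ and $0$ for $z>0$. The value $\pi_0(0)$ may be any number in $[0,1]$. It represents a choice of subgradient and does not affect the algorithm.

Fix a step size $\eta\in(0,1/4]$. Let $\nu$ be the measure on $[0,\infty)$ with an atom of mass $\eta$ at $0$ and density $\eta^2e^{\eta\xi}$. The price curve used when at most $q$ further batches remain is
$$P_q(z)=\int\pi_q(\xi-z)\,\nu(d\xi).$$
It is nondecreasing, and it is finite because $\pi_q\le\pi_\infty$. For immediate decisions, it equals $P_\infty(z)=\frac{\eta}{1-\eta}\min(e^z,e^{\eta z})$.

We track the levels $k=0,\dots,H_j$, where $H_j=\lceil s_j\ln D\rceil$. Let $M=\sum_j(H_j+1)$.

**Algorithm 1.** In each window:

1. From the totals of the completed windows, set
$$w_i=\frac{1}{2n+2}\exp\Big[\frac{\eta}{\bar u_i}\Big(\frac{U_i^*}{1+2\eta}-U_i\Big)\Big],\qquad w_{jk}=\frac1{2M}\exp\Big[\frac{\eta}{s_j}\Big(V_j(k)-\frac{\pi_K(k/s_j)\,Y_j}{1-2\eta}\Big)\Big].$$
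2. For the $r$-th batch, use the pacing multipliers and prices
$$\beta_i(u)=\frac{w_i}{\bar u_i}\cdot\frac{\eta}{1+\eta}\,e^{-\eta u/\bar u_i},\qquad p_{jr}(N)=\frac1{s_j}\sum_{k=0}^{H_j}w_{jk}\,P_{K-r}\Big(\frac{N-k}{s_j}\Big).$$
3. Allocate the batch to maximize
$$\sum_i\int_0^{u_i}\beta_i(u)\,du-\sum_j\int_0^{N_j}p_{jr}(N)\,dN, \tag{2}$$
where $u_i$ and $N_j$ are the totals in the current window, including this batch.

The objective (2) is concave. For a single notification, step 3 raises $x^t$ until it reaches $1$ or the combined bid $\sum_i\beta_iv_i^t$ no longer exceeds the user's price.

**Theorem 1.** *For every $K\in\{1,2,\dots,\infty\}$, every input and every sequence of benchmarks as in Section 2, Algorithm 1 satisfies after each window*
$$U_i\ \ge\ \frac{U_i^*}{1+2\eta}-\frac{\bar u_i}{\eta}\ln(2n+2)\qquad\text{for every agent } i,$$
$$V_j(k)\ \le\ \frac{\pi_K(k/s_j)}{1-2\eta}\,Y_j+\frac{s_j}{\eta}\ln(4M)\qquad\text{for every user } j\text{ and integer }k\ge0 .$$

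The bounds do not depend on the size of a spike or on the ratio between valuations. For a fixed market and $\eta=D^{-1/2}$, both errors are $O(\sqrt D\log\log D)$. Any lower bound on the benchmark utilities, such as the proportionality of nFPPE, carries over to the online totals up to this error.

All proofs are in Appendix A. The proof of Theorem 1 rests on two lemmas. A *path* consists of numbers $0=z_0\le z_1\le\dots\le z_R$ with $R\le K$, and numbers $\ell_1,\dots,\ell_R\ge0$ with $\ell=\sum_r\ell_r\le1$. We write $h_r=z_r-z_{r-1}$. Here $h_r$ and $\ell_r$ stand for the normalized amounts that the algorithm and the benchmark take from batch $r$.

**Lemma 1 (one level).** *For every path and every $b\ge0$,*
$$\sum_{r=1}^R\pi_{K-r}(b-z_r)\,(h_r-\ell_r)\ \ge\ (z_R-b)^+-\pi_K(b)\,\ell .$$

The lemma holds on every path, whatever prices produced that path. We may therefore add the price curves of different levels, and each keeps its own guarantee. This is why the levels do not trade off against each other. Mixing the levels with $\nu$ turns the overload into an exponential, so a weight can absorb a spike of any size.

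**Lemma 2 (weight changes).** *For every path and every $a\ge0$,*
$$\sum_r P_{K-r}(z_r-a)(h_r-\ell_r)\ \ge\ \exp\Big(\eta(z_R-a)^+-\frac{\eta\,\pi_K(a)\,\ell}{1-2\eta}\Big)-1, \tag{3}$$
$$\sum_r\frac{\eta}{1+\eta}e^{-\eta z_r}(\ell_r-h_r)\ \ge\ \exp\Big(\frac{\eta\,\ell}{1+2\eta}-\eta z_R\Big)-1. \tag{4}$$

The right-hand sides are the relative changes of the weights over a window. Optimality in (2) makes the weighted sum of the left-hand sides nonpositive, so the total weight never increases.

## 4 The Optimal Overload Profile

In this section, all users have the same integer capacity $s$, and the benchmark is the nFPPE. Fix $K$ and $c\in(0,1]$. A nonnegative sequence $(\phi_k)_{k\ge0}$ is *attainable with utility fraction $c$* if, for every market, there is a possibly randomized online algorithm with
$$\mathbb E\,U_i\ge c\,U_i^*-o(D),\qquad \mathbb E\,V_j(k)\le\phi_kY_j+o(D)$$
for all $i$, $j$ and $k$. The input is fixed in advance, the algorithm may know $D$, and the error terms must be uniform over inputs.

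**Theorem 2.** *A sequence $(\phi_k)$ is attainable with utility fraction $c$ if and only if*
$$\phi_k\ \ge\ c\,\pi_K\Big(\frac{k}{cs}\Big)\qquad\text{for every }k\ge0 .$$

In particular, $\phi_k=0$ is possible exactly when $c\le k/(Ks)$. For $K=\infty$, every fixed hard cap rules out every $c>0$.

The optimal profile for $c=1$ has a probabilistic description. We have $\pi_K(a)=\mathbb E(Z-a)^+$, where $Z/K\sim\mathrm{Beta}(1,K-1)$ for $2\le K<\infty$, and $Z$ is a unit exponential for $K=\infty$. So the profile is that of a random load $sZ$.

Necessity follows from an instance with one user and one type, where the platform shares the type's valuations. We drop the indices on such instances.

**Proposition 1.** *Let $K<\infty$ and $0\le k<cKs$. There is a distribution over windows, always with benchmark load $s$, such that on $D$ independent windows every online algorithm satisfies*
$$\mathbb E\big[c\,U^*-U+V(k)\big]\ \ge\ c\,\pi_K\Big(\frac{k}{cs}\Big)\,sD .$$
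*This holds even if the algorithm knows the distribution.*

**Delivery times.** View a window as the interval $[0,1)$. In the *$\delta$-delay model*, a notification generated at time $\tau$ must be sent or dropped by time $\min(\tau+\delta,1)$. It keeps its valuations and counts toward its own window.

**Corollary 1.** *For $0<\delta\le1$, the attainable profiles in the $\delta$-delay model are those of Theorem 2 with $K=\lceil1/\delta\rceil$.*

**Deterministic sending.** A platform may prefer not to randomize, or users may react to what was actually sent. A deterministic rule with $x^t\in\{0,1\}$ covers both cases, since its guarantee holds on the realized input.

**Theorem 3.** *Suppose notifications arrive one at a time, with $K=\infty$. A sequence $(\phi_k)$ is attainable with $c=1$ by deterministic algorithms with $x^t\in\{0,1\}$ if and only if $\phi_k\ge(s/(s+1))^k$ for every $k\ge0$.*

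**The error term.** The dependence on $D$ in Theorem 1 is optimal up to the factor $\log\log D$, even if only the total volume is constrained.

**Proposition 2.** *Let $K\ge2$, $s=1$ and $\Delta\ge1$, with one user and one type. Suppose an algorithm guarantees $\mathbb E\,U\ge U^*-\Delta$ and $\mathbb E\,V(0)\le Y+\Delta$ on every input, after each of the $D$ windows. Then $\Delta\ge\sqrt{D/512}$.*

## 5 Pricing a Single Window from History

Theorem 1 protects each user individually, but it needs many windows. We now learn across users instead, and obtain a guarantee for the population in one window.

A user's *trace* lists her notifications in a window, with their valuations and batch numbers. Suppose all users have capacity $s$, and user $j$ has an unknown distribution $\mu_j$ over traces. The distributions may differ across users, and the notifications within a trace may be arbitrarily correlated. We observe two past traces $A_j,A_j'\sim\mu_j$ and must serve a new trace $A_j''\sim\mu_j$. All $3m$ traces are independent.

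**Algorithm 2.**

1. For each $j$, compute the nFPPE of the window in which user $j$ has trace $A_j$ and every other user $l$ has trace $A_l'$. Let $y_j$ be its restriction to user $j$.
2. Simulate Algorithm 1 with one fictitious user, $D=m$ and $\bar u_i=s$. Window $j$ is the trace $A_j$, with benchmark $y_j$. Record the weights $w^{(j)}$ in force at the start of window $j$.
3. In the new window, serve user $j$ by steps 2 and 3 of Algorithm 1 with weights $w^{(j)}$, counting only the utility and load of her own notifications.

**Theorem 4.** *Under these assumptions, let $x$ be the allocation of Algorithm 2 and $y$ the nFPPE of the new window. For every agent $i$ and integer $k\ge0$,*
$$\mathbb E\,u_i(x)\ge\frac{\mathbb E\,u_i(y)}{1+2\eta}-\frac s\eta\ln(2n+2),$$
$$\mathbb E\sum_j\big(N_j(x)-k\big)^+\le\frac{\pi_K(k/s)}{1-2\eta}\,\mathbb E\sum_jN_j(y)+\frac s\eta\ln\big(4\lceil s\ln m\rceil+4\big).$$
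*For no $k$ can the coefficient $\pi_K(k/s)$ be lowered while keeping both errors $o(m)$, even if the distributions are known.*

With $\eta=m^{-1/2}$, both errors are $\tilde O(s\sqrt m)$ in total, so they vanish per user. No individual user's equilibrium price has to be estimated accurately.

## 6 General Constraints and Sliding Windows

Now let each batch be any nonempty compact convex set of pairs $(u,N)\in\mathbb R_+^{n+1}\times\mathbb R_+^m$, giving utilities for the agents and loads on $m$ *resources*. The algorithm and the benchmark each pick one point from every batch. This covers, for example, fractional routing and fractional allocation of bundles.

Let every agent and every resource have its own partition of the finite sequence of batches into consecutive windows. We assume the following.

- In each window of agent $i$, the benchmark gives $i$ utility at most $\bar u_i$. This utility is revealed when that window ends.
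- Resource $j$ has at most $D$ windows, each with at most $K$ batches and benchmark load at most $s_j$. When one ends, the algorithm records a number between that load and $s_j$. It may always record $s_j$. Let $Y_j$ be the sum of the recorded numbers.

Run Algorithm 1, with each agent and resource refreshing its weights and resetting its counters at the start of its own windows.

**Theorem 5.** *In this model, both bounds of Theorem 1 hold at the end of the sequence.*

A cap on every interval of $W$ consecutive time slots is expressed by $W$ resources, one for each offset. Hourly, daily and weekly caps can be imposed together. Their number affects only the logarithmic error term.

## 7 Conclusion and Future Work

We determined the worst-case overload that is necessary and sufficient for giving every notification type its hindsight utility over repeated windows. A single pacing algorithm attains it at all levels, and the same formula gives the value of batching and delay.

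Several questions remain. Our benchmark is fair window by window, and we do not compete with an allocation that trades utility between types across windows. Our utilities are additive, whereas notifications in a burst may reduce each other's value. Finally, Algorithm 1 may use its whole overload allowance on benign input. It would be useful to keep the worst-case guarantee while adapting to the least overload that a given input requires, and to evaluate such a rule on production data.

## Appendix A: Additional Proofs

### A.1 For Section 3

**Proof of Lemma 1.** Put $\lambda_r=\pi_{K-r}(b-z_r)$ for $0\le r\le R$, so that $\lambda_0=\pi_K(b)$. For $r\ge1$, let
$$g_r=\lambda_rh_r-(z_r-b)^++(z_{r-1}-b)^+ .$$
We claim that $g_r\ge0$ and $g_r\ge\lambda_r-\lambda_{r-1}$.

If $z_r>b$, then $\lambda_r=1$ and $g_r=(b-z_{r-1})^+$. Bernoulli's inequality gives $\pi_q(z)\ge1-z^+$ for $1\le q\le\infty$. Hence $g_r\ge1-\lambda_{r-1}$.

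If $z_r\le b$, then $g_r=\lambda_rh_r\ge0$, and we need $\lambda_r(1-h_r)\le\lambda_{r-1}$. We may assume $\lambda_r>0$ and $h_r<1$. Let $q=K-r$ and $\zeta=b-z_r\ge0$.

- For $1\le q<\infty$, we have $\zeta<q$, and the AM–GM inequality gives
$$\Big(1-\frac\zeta q\Big)^q(1-h_r)\le\Big(1-\frac{\zeta+h_r}{q+1}\Big)^{q+1}=\lambda_{r-1}.$$
- For $q=0$, the condition $\lambda_r>0$ forces $\zeta=0$. Then $\lambda_{r-1}=1-h_r$ and $\lambda_r\le1$.
- For $q=\infty$, use $1-h_r\le e^{-h_r}$.

This proves the claim.

Let $\Lambda=\max_{0\le r\le R}\lambda_r$. Use $g_r\ge\lambda_r-\lambda_{r-1}$ up to an index attaining $\Lambda$, and $g_r\ge0$ after it. Since $\ell\le1$ and $\Lambda\ge\lambda_0$,
$$\sum_r\lambda_rh_r-(z_R-b)^+=\sum_rg_r\ \ge\ \Lambda-\lambda_0\ \ge\ \ell(\Lambda-\lambda_0)\ \ge\ \sum_r\lambda_r\ell_r-\pi_K(b)\,\ell.\qquad\square$$

**Proof of Lemma 2.** Direct integration gives
$$\int(z-\xi)^+\nu(d\xi)=e^{\eta z^+}-1,\qquad\int e^{-\xi}\,\nu(d\xi)=\frac\eta{1-\eta}.$$
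Also, $\pi_K(a+\xi)\le\pi_K(a)e^{-\xi}$ for $a,\xi\ge0$. This is clear if $K=\infty$ or $a+\xi\ge K$. Otherwise it follows from $1-\frac{a+\xi}K\le(1-\frac aK)(1-\frac\xi K)$.

Apply Lemma 1 with $b=a+\xi$ and integrate against $\nu$. The left side of (3) is then at least
$$e^{\eta(z_R-a)^+}-1-\frac{\eta}{1-\eta}\pi_K(a)\,\ell .$$
For $F\ge1$ and $\theta\in[0,1]$, the inequality $\ln(1-x)\ge-x/(1-x)$ gives
$$F-\frac{\eta\theta}{1-\eta}\ \ge\ F\Big(1-\frac{\eta\theta}{1-\eta}\Big)\ \ge\ F\exp\Big(-\frac{\eta\theta}{1-2\eta}\Big). \tag{5}$$
Taking $F=e^{\eta(z_R-a)^+}$ and $\theta=\pi_K(a)\ell$ proves (3).

For (4), let $\gamma=\eta/(1+\eta)$ and $G=e^{-\eta z_R}$. Since $e^{-\eta z}$ is decreasing,
$$\sum_r\gamma e^{-\eta z_r}h_r\le\gamma\int_0^{z_R}e^{-\eta z}dz=(1-\gamma)(1-G),\qquad\sum_r\gamma e^{-\eta z_r}\ell_r\ge\gamma G\ell .$$
So the left side of (4) is at least $\gamma G\ell-(1-G)=G(1+\gamma\ell)-1$. Finally,
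$$\ln(1+\gamma\ell)\ge\frac{\gamma\ell}{1+\gamma}=\frac{\eta\ell}{1+2\eta}.\qquad\square$$

**Proof of Theorem 1.** Fix a window. Let $x_r$ and $y_r$ be the allocations of the algorithm and the benchmark on batch $r$. Let $u_{ir}$ and $N_{jr}$ be the algorithm's window totals after that batch.

The point $x_r$ maximizes the concave function (2) over a convex set that contains $y_r$. The first-order condition gives
$$\sum_i\beta_i(u_{ir})\big(u_i(y_r)-u_i(x_r)\big)+\sum_jp_{jr}(N_{jr})\big(N_j(x_r)-N_j(y_r)\big)\le0. \tag{6}$$
For $r<K$, the objective is differentiable because $P_{K-r}$ is continuous. For $r=K$, an antiderivative of $P_0$ is $e^{\eta z^+}$. Its only kink is at $0$, with subdifferential $[0,\eta]$, and $P_0(0)=\eta\pi_0(0)$. By the subdifferential sum rule, (6) holds for a suitable choice of $\pi_0(0)$ for each pair $(j,k)$. Both lemmas allow any such choice.

Sum (6) over the window.

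- For agent $i$, apply (4) with $z_r=u_{ir}/\bar u_i$ and $\ell_r=u_i(y_r)/\bar u_i$.
- For the pair $(j,k)$, apply (3) with $z_r=N_{jr}/s_j$, $\ell_r=N_j(y_r)/s_j$ and $a=k/s_j$.

These are paths, because the benchmark respects $\bar u_i$ and $s_j$. Writing $w'$ for the weights computed after the window, we obtain
$$\sum_i(w_i'-w_i)+\sum_{j,k}(w_{jk}'-w_{jk})\le0 .$$
The weights are positive and initially sum to $1$, so each is always at most $1$. Taking logarithms gives the utility bound. For $k\le H_j$, it gives the overload bound with $\ln(2M)$ in place of $\ln(4M)$.

For $k>H_j$, use $\pi_K(H_j/s_j)\le1/D$ and $Y_j\le s_jD$ to get
$$V_j(k)\le V_j(H_j)\le\frac{s_j}{1-2\eta}+\frac{s_j}\eta\ln(2M)\le\frac{s_j}{\eta}\ln(4M).$$
The last step uses $\eta\le1/4$. $\square$

### A.2 For Section 4

**Proof of Proposition 1.** Let $h=k/(cKs)\in[0,1)$ and $\theta=(1-h)^{K-1}$. Batch $r$ consists of $s$ notifications of value $(1-h)^{K-r}$. The first batch always arrives. After each batch $r<K$, the window ends with probability $h$. Batch $r$ therefore arrives with probability $(1-h)^{r-1}$, and this probability times its value is $\theta$.

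The benchmark has load $s$, and its utility $u^*$ is the total value of the last batch. Thus
$$c\,\mathbb E\,u^*=cs\theta\big((K-1)h+1\big)=\theta k+cs(1-h)^K .$$

Condition on the algorithm's random bits and on the earlier windows. The amount that it takes from batch $r$, if that batch arrives, is then a fixed number $X_r$. Let $X=\sum_{r\le K}X_r$. The expected utility is $\mathbb E\,u=\theta X$. All $K$ batches arrive with probability $\theta$, so $\mathbb E(N-k)^+\ge\theta(X-k)$. Therefore
$$\mathbb E\big[cu^*-u+(N-k)^+\big]\ge cs(1-h)^K=cs\,\pi_K\Big(\frac k{cs}\Big).$$
Summing over the windows completes the proof. $\square$

**Proof of Theorem 2.** For sufficiency, run Algorithm 1 with capacity $cs$, benchmarks $cy^d$ and $\eta=\min(1/4,D^{-1/2})$. Since $U_i^*$ and $Y_j$ are $O(D)$, Theorem 1 gives
$$U_i\ge cU_i^*-o(D),\qquad V_j(k)\le c\,\pi_K\big(k/(cs)\big)Y_j+o(D).$$

For necessity, first let $K<\infty$. There is nothing to prove if $k\ge cKs$. Otherwise, average the two attainability bounds over the inputs of Proposition 1, where $Y=sD$. This gives
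$$c\,\pi_K\big(k/(cs)\big)\,sD\le\phi_k\,sD+o(D),$$
and the claim follows as $D\to\infty$.

For $K=\infty$, the instance for every sufficiently large finite $K'$ is admissible. Its analysis is unchanged if each batch is shown one notification at a time. Let $K'\to\infty$. $\square$

**Proof of Corollary 1.** Deciding at times $\delta,2\delta,\dots,(K-1)\delta,1$ creates $K$ batches and meets every deadline. This gives sufficiency.

For necessity, note that $(K-1)\delta<1$. Choose $\delta'>\delta$ with $(K-1)\delta'<1$, and release batch $r$ of Proposition 1 at time $(r-1)\delta'$. Each batch must be decided before the algorithm learns whether the next one arrives, so that proof applies. $\square$

**Proof of Theorem 3.** Let $\sigma=s/(s+1)$ and $\lambda_k(N)=\sigma^{(k-N)^+}$. For $l<k$ we have $\lambda_k(l)=s(\lambda_k(l+1)-\lambda_k(l))$, and for $l\ge k$ we have $\lambda_k(l)=1$. Hence, for integers $N\ge0$,
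$$\sum_{l=0}^{N-1}\lambda_k(l)=(N-k)^++s\big(\lambda_k(N)-\sigma^k\big). \tag{7}$$

*Necessity.* Fix $k$. While the load is $l<k$, offer notifications of value $\lambda_k(l)$ until one is sent or $s$ have been dropped. In the latter case, end the window. If the load reaches $k$, offer $s$ notifications of value $1$ and end the window. The algorithm is deterministic, so this input can be fixed in advance.

If the final load is $N$, the algorithm's utility $u$ is the left side of (7). The benchmark has load $s$ and utility $u^*=s\lambda_k(N)$. Thus $u^*-u+(N-k)^+=s\sigma^k$ in every window, which forces $\phi_k\ge\sigma^k$.

*Sufficiency.* Fix a user and a window. Let $N^t$ be her load just before notification $t$, let $N$ be her final load, and let $N^*\le s$ be her benchmark load. Since $\lambda_k$ is nondecreasing, (7) gives
$$\sum_t\lambda_k(N^t)(x^t-y^t)\ge(N-k)^++s\big(\lambda_k(N)-\sigma^k\big)-N^*\lambda_k(N)\ge(N-k)^+-\sigma^kN^*. \tag{8}$$

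Let $\rho=1+\eta/s$, $\alpha_0=\rho-1$, and $\alpha_l=(\rho-1)^2\rho^{l-1}$ for $l\ge1$. Summing geometric series shows that, for integers $z$,
$$\sum_{l\ge0}\alpha_l(z-l)^+=\rho^{z^+}-1,\qquad\sum_{l\ge0}\alpha_l\sigma^l=\frac{\eta}{s(1-\eta)}.$$
Define $\hat P_k=\sum_l\alpha_l\lambda_{k+l}$. Combining (8) with (5),
$$\sum_t\hat P_k(N^t)(x^t-y^t)\ge\rho^{(N-k)^+}\exp\Big(-\frac{\eta\sigma^kN^*}{s(1-2\eta)}\Big)-1. \tag{9}$$

Now modify Algorithm 1. Take $\bar u_i=ms$, replace $U_i^*$ by $e^{-\eta}U_i^*$ in $w_i$, and set
$$w_{jk}=\frac1{2M}\,\rho^{V_j(k)}\exp\Big(-\frac{\eta\sigma^kY_j}{s(1-2\eta)}\Big).$$
With $u_i$ and $N_j$ the window totals before the decision, send notification $t$ to $j=j(t)$ if and only if
$$\sum_ie^{-\eta}\beta_i(u_i)v_i^t\ \ge\ \sum_{k\le H_j}w_{jk}\hat P_k(N_j).$$
Then $(\text{price}-\text{bid})(x^t-y^t)\le0$ for every $t$. We sum this over the window.

Let $u_i'$ be the total after the decision. Since $0\le u_i'-u_i\le1\le\bar u_i$,
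$$e^{-\eta}\beta_i(u_i)\,v_i^t(y^t-x^t)\ \ge\ \beta_i(u_i')\,v_i^t(e^{-\eta}y^t-x^t).$$
By (4), applied to the benchmark $e^{-\eta}y$, the terms of agent $i$ sum to at least $w_i'-w_i$. By (9), the terms of $(j,k)$ sum to at least $w_{jk}'-w_{jk}$. So every weight stays at most $1$. Using $\ln\rho\ge\eta/(s(1+\eta))$, we obtain for $k\le H_j$
$$U_i\ge\frac{e^{-\eta}U_i^*}{1+2\eta}-\frac{ms}\eta\ln(2n+2),\qquad V_j(k)\le(1+\eta)\Big(\frac{\sigma^kY_j}{1-2\eta}+\frac s\eta\ln(2M)\Big).$$
Take $\eta=\min(1/4,D^{-1/2})$. Every fixed $k$ is at most $H_j$ once $D$ is large, so the profile is attainable. $\square$

**Proof of Proposition 2.** Both $U$ and $V(0)$ are linear in the allocation. Replacing each $x^t$ by its expectation, we may assume that the algorithm is deterministic. Let the platform share the type's valuations, and put
$$L=U^*-U,\qquad Q=V(0)-Y,\qquad\kappa=16\Delta,\qquad\varepsilon=\frac1{8\kappa},\qquad\Phi(Q)=\frac Q2+\frac{Q^2}{2\kappa}.$$

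At the start of a window, let $q=\Phi'(Q)=\frac12+Q/\kappa$. Offer one notification of value $q-\varepsilon$, of which the algorithm takes $x$. If $x\le1/2$, end the window. Otherwise, offer a second notification of value $q+\varepsilon$ and then end it.

Let $z\in[-1,1]$ be the change in $Q$. Then $\Phi$ changes by $qz+z^2/(2\kappa)$.

- In the first case, $z=x-1\le-1/2$ and $L$ changes by $-(q-\varepsilon)z$. So $L+\Phi$ increases by $|z|\big(\frac{|z|}{2\kappa}-\varepsilon\big)\ge\frac1{16\kappa}$.
- In the second case, $L$ changes by $2\varepsilon x-(q+\varepsilon)z$. So $L+\Phi$ increases by $2\varepsilon x-\varepsilon z+\frac{z^2}{2\kappa}\ge\varepsilon-\frac{\kappa\varepsilon^2}2\ge\frac1{16\kappa}$.

We check by induction that $-4\Delta\le Q\le\Delta$, which keeps all values in $[0,1]$. The upper bound holds by assumption. After one more window, $Q\ge-4\Delta-1\ge-\kappa/2$. On $[-\kappa/2,0]$ we have $\Phi(Q)\le Q/4$. Since $L+\Phi\ge0$, we also have $\Phi(Q)\ge-\Delta$. Hence $Q\ge-4\Delta$.

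After $D$ windows,
$$\frac{D}{256\Delta}\le L+\Phi(Q)\le\Delta+\Phi(\Delta)\le2\Delta.\qquad\square$$

### A.3 For Section 5

**Proof of Theorem 4.** Each $y_j$ has load at most $s$, and so gives each agent utility at most $s$. Theorem 1 therefore holds for every realization of the simulation, with $M=\lceil s\ln m\rceil+1$. We take expectations and identify the terms.

The weights $w^{(j)}$ are a function of $A_1,\dots,A_{j-1}$ and $A_1',\dots,A_m'$. They are independent of both $A_j$ and $A_j''$, so $(w^{(j)},A_j)$ and $(w^{(j)},A_j'')$ have the same distribution. Hence the utilities and load in simulated window $j$ are distributed as those of user $j$ in the new window.

The window used to define $y_j$ has distribution $\mu_1\times\dots\times\mu_m$, as does the new window. Hence the utilities and load of $y_j$ are distributed as those of the restriction of $y$ to user $j$. Summing over $j$ gives both bounds.

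For optimality, give every user the distribution of Proposition 1 with $c=1$. All agents have the same valuations, so the nFPPE optimizes each user separately. Apply the proof of Proposition 1 to user $j$, conditioning on the history, the random bits and the other users' traces. Summing over $j$, the expected utility shortfall plus the expected overload is at least $\pi_K(k/s)\,sm$, while $\sum_jN_j(y)=sm$. For $K=\infty$, use arbitrarily large finite $K$. $\square$

### A.4 For Section 6

**Proof of Theorem 5.** Inequality (6) uses only that the batch is a convex set containing the benchmark's point. It therefore holds for every batch, with the weights and counters then in force.

Sum it over the whole sequence, and group the terms of each agent or resource by its own windows. By Lemma 2, each group is at least the change of the corresponding weight over that window. Inequality (4) needs no bound on the number of batches. Recording more than the benchmark's true load only lowers the new weight, so the bound from (3) remains valid.

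The changes telescope, so the final total weight is at most $1$. Both bounds now follow as in the proof of Theorem 1, using $Y_j\le s_jD$. $\square$
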